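# Heterogeneous Treatment Effects with Unobserved Endogenous Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an endogenous binary treatment can be misreported in an arbitrary way, an instrument only bounds the local average treatment effect (Ura, 2018). I show that the bounds collapse in the additively separable generalized Roy model. Suppose that the treatment effect can be shifted while the propensity score is held fixed. Then the outcome and the exogenous variables alone determine their joint distribution with the true treatment, up to at most two possibilities. A second possibility requires the errors to belong to an explicit, nowhere dense family. With a continuous instrument, it also requires a linear, nonconstant marginal treatment effect. An example shows that it can occur. Outside this family, the propensity score and the local average and marginal treatment effects are point identified without any data on the treatment. No parametric form, rank invariance, completeness or large support is assumed. I extend the analysis to multivalued treatments and give a confidence set that is valid in finite samples.

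**Keywords:** Local average treatment effect; Generalized Roy model; Endogenous measurement error; Switching regression; Point identification

## 1 Introduction

Self-reported schooling and program participation are often both endogenous and wrong. The reporting errors are plausibly related to the outcome and to the instrument. Ura (2018) determines what the assumptions of Imbens and Angrist (1994) deliver in this situation. The intent-to-treat effect is identified, but the share of compliers is only known to lie between a total variation distance and one. The identified set for the local average treatment effect is therefore an interval, which can be wide. Later work restores point identification by restricting the measurement error.

This paper asks whether a restriction that is already common for the *outcome* can do the same job. I consider the generalized Roy model
$$
Y_d=\mu_d(X)+U_d,\qquad T^*=\mathbb 1\{V\le p(X,Z)\},\qquad (U_0,U_1,V)\perp (X,Z).
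$$
It is a standard specification for estimating marginal treatment effects (Carneiro and Lee, 2009; Carneiro, Heckman and Vytlacil, 2011). The three functions and the joint distribution of the errors are unknown, so selection on unobserved levels and gains is unrestricted. I assume nothing about the measured treatment, which may be missing altogether.

The main result is Theorem 4. Suppose that $\mu_1-\mu_0$ varies along the level sets of $p$. Then at most two joint distributions of $(Y,T^*,X,Z)$ are compatible with the distribution of $(Y,X,Z)$. There is only one unless the errors take a special form, which I call rigid selection. Outside that case, everything that is identified when the treatment is observed remains identified when it is not.

The role of the covariate is as follows. The interval in Ura (2018) arises because a group of compliers with the same outcome distribution in both treatment states looks like a group of never-takers. If a covariate shifts $Y_1$ relative to $Y_0$, a fixed group cannot stay hidden at every covariate value.

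The difficulty is endogeneity. On a level set of $p$, the data follow an ordinary mixture of two regressions. But these level sets are unknown, and the component distributions change in an unknown way from one level set to the next. A rival model can therefore use entirely different level sets. I show that such a rival imposes a differential equation on the observed characteristic function, and that each latent component must satisfy this equation separately. Solving it yields both the exceptional family and the only possible rival distribution.

Neither qualification in the main result can be removed. A continuum of values remains if $\mu_1-\mu_0$ is constant (Lemma 8), and Section 5 exhibits an identified set with exactly two points. The argument also covers ordered and unordered treatments with any number of levels (Theorem 10).

The price is separability with full independence, which Ura (2018) does not impose, together with two continuously distributed exogenous variables.

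Section 2 sets up the model, Section 3 gives the identification results, and Section 4 treats inference. Section 5 contains numerical examples and Section 6 lists open questions. All proofs are in the appendices.

### 1.1 Examples

In a study of the return to college, $Y$ is the log wage and $Z$ is the distance to a college. The key condition holds if the return varies with a continuous covariate such as a test score. Misreporting of degrees may depend on wages and on distance.

In a study of 401(k) participation, $Z$ is a binary eligibility indicator. The condition then asks that two covariates, such as income and age, move participation and the treatment effect in different proportions.

In the dual labor market model of Dickens and Lang (1985), a worker's sector is endogenous and never recorded. They estimate the model under normality, and Heckman and Hotz (1986) question how much such conclusions owe to the distributional assumption. Theorem 4 shows that identification does not need it.

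### 1.2 Literature review

Bounds under misclassification have been developed further by Jiang and Ding (2020), Tommasi and Zhang (2024), Ban, Kédagni and Acerenza (2026) and Possebom (2026). The last two papers study marginal treatment effects. Ura (2021) bounds quantile effects without treatment data.

The existing point identification results use a model of the measurement. Mahajan (2006), Lewbel (2007) and Hu (2008) treat an exogenous regressor. DiTraglia and García-Jimeno (2019), Yanagi (2019) and Kasahara and Shimotsu (2022) allow endogeneity but require nondifferential error. Calvi, Lewbel and Tommasi (2022) use two restricted measurements, and Nguimkeu, Denteh and Tchernis (2019) use a parametric model of one-sided misreporting. Yanagi (2019) lists differential error and multivalued treatments as open directions.

Switching regressions with unknown regimes go back to Quandt (1972). The closest nonparametric work is Kitamura and Laage (2018); see also Hunter and Young (2012). The idea that nonparallel regression functions separate mixture components comes from that literature, and Lemma A.3 is a version of it. In those papers the error distribution within a component does not depend on the covariates. Endogenous selection violates this condition, as it does the exclusion restriction of Henry, Kitamura and Salanié (2014). Heckman and Honoré (1990) obtain identification from pooled earnings in the pure Roy model, where the selection rule is known and skill prices vary widely. Here the selection index is unknown and its support can be arbitrarily small.

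In form, Theorem 4 resembles the results of Reiersøl (1950) and Schennach and Hu (2013). They identify models with classical measurement error outside an explicit exceptional family.

## 2 Generalized Roy framework with misclassification

Let $W$ collect the continuously distributed exogenous variables. Any other covariates are conditioned on and may enter without restriction. The model is
$$
Y=Y_{T^*},\qquad Y_d=\mu_d(W)+U_d\quad(d=0,1),\qquad T^*=\mathbb 1\{V\le p(W)\}.\tag{1}
$$
A *structure* consists of $(\mu_0,\mu_1,p)$ and the distribution of $(U_0,U_1,V)$. Write $\delta=\mu_1-\mu_0$. Throughout, smooth means infinitely differentiable. Every structure is required to satisfy the following assumption.

**Assumption 1.**

1. $(U_0,U_1,V)$ is independent of $W$, $V$ is uniform on $(0,1)$, and $E|U_d|<\infty$.
2. $W$ takes values in a connected open set $\mathcal W\subset\mathbb R^D$, and every nonempty open subset of $\mathcal W$ has positive probability.
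3. $\mu_0$, $\mu_1$ and $p$ are smooth, $0<p<1$, and $\partial p/\partial w_D>0$.

The sign restriction determines which state is called treatment. The set $\mathcal W$ can be any region of interest, however small. Exclusion restrictions are added in Section 3.2.

A measurement $T$ may be observed, but its distribution given all other variables is unrestricted. Hence only the distribution $P$ of $(Y,W)$ is informative. Restrictions on the measurement error can only shrink the identified sets below.

The next condition is imposed on the true structure alone, and not on its rivals.

**Assumption 2.** $\nabla p$ and $\nabla\delta$ are linearly independent at every point of $\mathcal W$.

If $W=(X,Z)$ and $Z$ is excluded from $\mu_d$, this says only that $\nabla\delta\ne0$. For linear outcome equations, it says that the two slope vectors differ.

Define
$$
a_1(t,v)=E[e^{itU_1}\mathbb 1\{V\le v\}],\qquad a_0(t,v)=E[e^{itU_0}\mathbb 1\{V> v\}].
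$$
These functions are continuous. The observed conditional characteristic function is
$$
\varphi(t\mid w)=E[e^{itY}\mid W=w]=\sum_{d=0,1}e^{it\mu_d(w)}a_d(t,p(w)).\tag{2}
$$
Term $d$ equals $E[e^{itY}\mathbb 1\{T^*=d\}\mid W=w]$. Observing the treatment therefore amounts to knowing the two terms separately.

## 3 Identified set

Let $\mathcal Q_I(P)$ be the set of distributions of $(Y,T^*,W)$ induced by structures that generate $P$. Let $\mathcal I=p(\mathcal W)$ be the range of the true propensity score, which is an open interval.

**Definition 3.** Selection is *rigid* if every point of $\mathcal I$ has a neighborhood on which
$$
a_d(t,v)=e^{it\alpha_d(v)}\left\{c_{d0}(t)+c_{d1}(t)e^{it\kappa v}\right\},\qquad d=0,1,\quad t\neq0,\tag{3}
$$
for a real constant $\kappa\ne0$, smooth real functions $\alpha_d$, and continuous functions $c_{de}$.

Informally, each selected error distribution is then built from two fixed profiles. A change in the propensity score only slides these profiles, and it changes the distance between them at a constant rate.

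**Theorem 4.** Under Assumptions 1 and 2, $\mathcal Q_I(P)$ has at most two elements. Unless selection is rigid, it contains only the true distribution of $(Y,T^*,W)$.

The proof describes the only candidate for a second element. Under (3), the right side of (2) has four terms, indexed by $(d,e)$. The true structure groups them by $d$, and the rival groups them by $e$.

When $\mathcal Q_I(P)$ is a singleton, a structure generates $P$ if and only if it generates the true distribution of $(Y,T^*,W)$. Every parameter then has the same identified set as it would with an accurately measured treatment. In particular, $p$ is identified.

### 3.1 Rigid selection is exceptional

When the errors have finite variances, let
$$
h_1(v)=v^2\operatorname{Var}(U_1\mid V\le v),\qquad h_0(v)=(1-v)^2\operatorname{Var}(U_0\mid V>v).
$$

**Lemma 5.** Suppose that $E[U_d^2]<\infty$ for $d=0,1$. If selection is rigid, then $h_0$ and $h_1$ are polynomials of degree exactly four on $\mathcal I$, with the same leading coefficient. Consequently, selection is not rigid:

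1. if $U_0$ or $U_1$ is independent of $V$;
2. if $(U_1,\Phi^{-1}(V))$ is jointly normal;
3. on an open and dense set of error distributions, in the 2-Wasserstein metric.

In the first two cases the researcher does not need to know that the condition holds. Rival structures may have any error distribution.

### 3.2 Local average and marginal treatment effects

First let the instrument be continuous. Take $W=(X,Z)$ with $Z$ as the last coordinate, and require in every structure that $\mu_d$ depend only on $X$. For points with $p(x,z)<p(x,z')$, the local average treatment effect is
$$
\theta=\delta(x)+E[U_1-U_0\mid p(x,z)<V\le p(x,z')]=\frac{E[Y\mid x,z']-E[Y\mid x,z]}{p(x,z')-p(x,z)}.\tag{4}
$$
Denote its identified set by $\Theta_I(P)$. The marginal treatment effect of Heckman and Vytlacil (2005) is $\delta(x)+E[U_1-U_0\mid V=v]$.

**Theorem 6.** Suppose that Assumptions 1 and 2 hold with a continuous instrument.

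1. There is a constant $\lambda>0$, possibly equal to one and common to all $(x,z,z')$, such that $\Theta_I(P)=\{\theta,\theta/\lambda\}$.
2. If $\mathcal Q_I(P)$ has two elements, then selection is rigid and $E[U_1-U_0\mid V=v]$ is almost everywhere on $\mathcal I$ an affine function of $v$ with nonzero slope.

Thus any departure from linearity of the marginal treatment effect on $\mathcal I$ gives point identification, and so does the absence of selection on gains. Once $p$ is identified, the marginal treatment effect is the usual derivative of $E[Y\mid X=x,\,p(X,Z)=v]$ in $v$.

Now let the instrument be binary, as in Ura (2018). Every structure has $Y_d=\mu_d(X)+U_d$ and $T^*=\mathbb 1\{V\le p_Z(X)\}$, with $p_0<p_1$ and errors independent of $(X,Z)$. Assume $0<P(Z=1\mid X)<1$. The average effect over all compliers is
$$
\frac{E\big[E[Y\mid X,Z=1]-E[Y\mid X,Z=0]\big]}{E[p_1(X)-p_0(X)]}.\tag{5}
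$$

**Theorem 7.** Suppose that Assumptions 1 and 2 hold in each arm $Z=z$, with $W=X$ and $p=p_z$. Then the identified set for (5) has at most four points. It is a singleton if selection is rigid in neither arm.

This result needs two continuous covariates, one of which has a known direction of effect on participation. If $p_0=0$ by design, the assumptions are needed only in the arm $Z=1$.

### 3.3 Necessity of an effect-modifying covariate

Separability alone does not remove the ambiguity found by Ura (2018).

**Lemma 8.** Suppose that Assumption 1 holds, $\delta$ is constant, and $\bar p=\sup p<1$. For every $\lambda\in(1,1/\bar p)$, some structure with propensity score $\lambda p$ generates $P$. With a continuous instrument, $\Theta_I(P)$ contains $\theta/\lambda$ for all such $\lambda$.

### 3.4 Multivalued treatments

Let the treatment have $J\ge2$ levels, with
$$
Y_j=\mu_j(W)+U_j,\qquad T^*=\tau(r(W),V)\in\{1,\dots,J\}.
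$$
The index $r:\mathcal W\to\mathbb R^m$ and the rule $\tau$ are unknown, and $V$ can have any dimension. Ordered choice has $m=1$ and multinomial choice has $m=J-1$. Set
$$
a_j(t,\rho)=E[e^{itU_j}\mathbb 1\{\tau(\rho,V)=j\}].
$$
In every structure, the errors are independent of $W$, the functions $\mu_j$ and $r$ are smooth, and $a_j$ is continuous. Part 2 of Assumption 1 is maintained.

A smooth curve $\rho(u)$ in $r(\mathcal W)$ with nonzero velocity is a *rigid arc* if, for some $\varepsilon>0$ and every $j$,
$$
a_j(t,\rho(u))=\sum_{k}c_{jk}(t)e^{it\omega_{jk}(u)},\qquad 0<t<\varepsilon.\tag{6}
$$
Here the sum is finite, $c_{jk}$ is continuous, and $\omega_{jk}$ is real and smooth.

**Assumption 9.** The true structure satisfies the following.

1. On $r(\mathcal W)$, $a_j(0,\rho)>0$, and all $\rho$-derivatives of $a_j$ exist and are continuous in $(t,\rho)$.
2. For $j\ne l$, the Jacobian of $(r,\mu_j-\mu_l)$ has rank $m+1$ everywhere.
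3. There is no rigid arc.

**Theorem 10.** Under Assumption 9, any structure with $K$ levels and an index in $\mathbb R^m$ that generates $P$ has $K\ge J$. If $K=J$, it induces the true distribution of $(Y,T^*,W)$, up to one permutation of the treatment labels.

**Lemma 11.** There is no rigid arc in either of the following cases.

1. Selection shifts only the location of the errors. That is, $a_j(t,\rho)=\pi_j(\rho)e^{it\zeta_j(\rho)}g_j(t)$, where $g_j$ is a characteristic function, $\pi_j$ and $\zeta_j$ are smooth, and $(\pi_1,\dots,\pi_J)$ has an injective derivative.
2. Selection follows an ordered probit with fixed cutoffs, and the errors are jointly normal.

The first case includes multinomial logit selection with $U_j=\beta_jV_j+\epsilon_j$, where $V_j$ is the Gumbel taste shock for level $j$ and $\epsilon_j$ is independent of the taste shocks. Indeed, given that $j$ is chosen, $V_j+\log\pi_j$ is standard Gumbel.

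## 4 Inference

Consider the parameter (4) and an i.i.d. sample $(Y_\ell,W_\ell)$, $\ell=1,\dots,n$. Fix a set of triples $(\mu_0,\mu_1,p)$ that is compact under uniform convergence. Each triple is to satisfy part 3 of Assumption 1, the exclusion restriction, and $p(x,z)<p(x,z')$. Let $\mathcal M$ be the class of all structures with such a triple and with $E[U_d^2]\le C$, for a fixed $C$.

For $M\in\mathcal M$, let $\varphi_M$ be given by (2). Following the integrated conditional moment idea of Bierens (1982), define
$$
S_n(M)=\Big\|\frac1n\sum_{\ell=1}^n\big\{e^{itY_\ell}-\varphi_M(t\mid W_\ell)\big\}e^{iu'W_\ell}\Big\|.
$$
The norm is that of $L^2$ under the standard normal distribution of $(t,u)$. For $\alpha\in(0,1)$, let
$$
\mathcal C_n=\left\{\theta(M):M\in\mathcal M,\ \sqrt n\,S_n(M)\le 1+\sqrt{2\log(1/\alpha)}\right\}.
$$

**Theorem 12.** Suppose that the true structure belongs to $\mathcal M$.

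1. For every $n$, $\mathcal C_n$ contains $\theta$ with probability at least $1-\alpha$.
2. Almost surely, $\sup_{\vartheta\in\mathcal C_n}\operatorname{dist}(\vartheta,\Theta_I(P))\to0$, where an empty supremum is zero.

Coverage requires neither Assumption 2 nor the absence of rigid selection. When both hold, the confidence set shrinks to the true value.

## 5 Numerical examples

**Comparison with the total variation bounds.** Let $U_0$ and $U_1$ be standard normal and independent of $V$, which the researcher does not know. Suppose that Assumptions 1 and 2 hold, and take two instrument values with a complier share of $1/2$ at $x$. For $\delta(x)>0$, the bounds of Ura (2018) under unrestricted measurement error are $\delta/2$ and $\delta/(2\Phi(\delta/2)-1)$.

| $\theta=\delta(x)$ | Total variation bounds | Identified set under (1) |
|---|---|---|
| 0.25 | [0.125, 2.51] | {0.25} |
| 0.50 | [0.25, 2.53] | {0.50} |
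| 1.00 | [0.50, 2.61] | {1.00} |

**An identified set with two points.** Let $(x,z)\in(0,1/3)^2$ and $g(u)=e^{-|u|/2}/4$. Consider two structures in which $U_0$ and $U_1$ are independent given $V$.

| | Structure I | Structure II |
|---|---|---|
| Propensity score | $z$ | $x+2z$ |
| $(\mu_0,\mu_1)$ | $(0,\ x)$ | $(x/2,\ 0)$ |
| Density of $U_1$ given $V=v$ | $2g(u-2v)-g(u-v)$ | $g(u-v)$ |
| Density of $U_0$ given $V=v$ | $g(u-1+v)$ | $\tfrac12 g(u-\tfrac v2)+\tfrac12 g(u-1+\tfrac v2)$ |

The first density is positive because $g(u-v)\le e^{1/2}g(u-2v)$. Both structures satisfy Assumptions 1 and 2 and the exclusion restriction.

Write $N(a,b)=\int_a^b g(y-u)\,du$. Integrating over $v$ gives the conditional densities of $Y$:
$$
\text{I: }\ N(x+z,\,x+2z)+N(0,\,1-z),\qquad \text{II: }\ N(0,\,x+2z)+N(x+z,\,1-z).
$$
These are equal, while the second first stage is twice the first. By Theorem 6, the identified set is exactly $\{\theta,\theta/2\}$, where $\theta=x-1+2(z+z')$.

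## 6 Conclusion

In the separable generalized Roy model, a covariate that modifies the treatment effect can replace data on the treatment. The identified set for the joint distribution has at most two elements, and it has one unless selection is rigid.

Three questions remain. First, Theorem 12 gives no rate of convergence. Identification uses the shape of the outcome distribution and may be weak when $\delta$ varies little. Second, the proofs need continuous variation, so they do not cover purely discrete covariates. Third, for more than two treatment levels I give a sufficient condition for identification, but no bound on the number of rivals when it fails.

## Appendix A: Three lemmas

This appendix covers binary and multivalued treatments together. In the binary case $m=1$ and $r=p$.

Let $(\mu_j,r,a_j)_{j\le J}$ describe the true structure and $(\nu_k,s,b_k)_{k\le K}$ a rival that generates $P$. Put
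$$
F_j(t,w)=e^{it\mu_j(w)}a_j(t,r(w)),\qquad G_k(t,w)=e^{it\nu_k(w)}b_k(t,s(w)).
$$
By continuity and the support condition,
$$
\sum_jF_j=\sum_kG_k\quad\text{on }\mathbb R\times\mathcal W.\tag{7}
$$
Throughout, $F_j(0,w)>0$, and $(r,\mu_j-\mu_l)$ has rank $m+1$ for $j\ne l$.

A *level curve* is a smooth curve along which $r$ is constant and every $\mu_j-\mu_l$, $j\ne l$, is strictly monotone. One passes through every point. To obtain it, choose a tangent vector to the level set of $r$ outside the finitely many proper subspaces on which some $d(\mu_j-\mu_l)$ vanishes.

**Lemma A.1.** Let $I$ be an open interval and let $\mathcal T\subset\mathbb R$ be open. Let $\omega_1,\dots,\omega_N$ be continuous real functions on $I$. Let each $H_j(t,u)=\sum_hf_{jh}(u)\gamma_{jh}(t)$ be a finite sum of products of continuous complex functions. Suppose that
$$
\sum_je^{it\omega_j(u)}H_j(t,u)=0\quad\text{on }\mathcal T\times I.
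$$

(i) If no difference $\omega_j-\omega_l$, $j\ne l$, is constant on a subinterval, then every $H_j$ vanishes identically.

(ii) In general, every subinterval of $I$ contains an open interval $I'$ with the following property. If terms are grouped when their phases differ by a constant on $I'$, then each group sums to zero on $\mathcal T\times I'$.

*Proof.* (i) Rewrite each $H_j$ so that $f_{j1},\dots,f_{jn_j}$ are linearly independent. Let $n=\sum_jn_j$, which we may assume is positive. For $\mathbf u\in I^n$, let $\Delta(t)$ be the determinant with entry $f_{jh}(u_\ell)e^{it\omega_j(u_\ell)}$ in row $\ell$ and column $(j,h)$. The Laplace expansion along the column blocks is
$$
\Delta(t)=\sum_\chi C_\chi(\mathbf u)\exp\Big\{it\sum_\ell\omega_{\chi(\ell)}(u_\ell)\Big\}.
$$
Here $\chi$ runs over the assignments of rows to blocks that give $n_j$ rows to block $j$, and $C_\chi=\pm\prod_j\det[f_{jh}(u_\ell)]_{\chi(\ell)=j}$.

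Fix one assignment. By linear independence, its coefficient is nonzero on a nonempty open subset of $I^n$. For $\chi\ne\chi'$, the set where the two exponents coincide is closed. It has empty interior, as one sees by varying a coordinate $u_\ell$ with $\chi(\ell)\ne\chi'(\ell)$.

We can therefore choose $\mathbf u$ so that all exponents are distinct and one coefficient is nonzero. Then $\Delta$ is a nonzero entire function. Away from its isolated zeros, the hypothesis at $u_1,\dots,u_n$ forces $\gamma_{jh}(t)=0$ for all $(j,h)$. Continuity extends this to $\mathcal T$.

(ii) Shrink the subinterval finitely many times, until each difference is either constant on it or constant on none of its subintervals. Merge each group into one term, absorbing the constant phase differences into the functions of $t$. Then apply (i). ∎

**Lemma A.2.** Let $B\subset\mathcal W$ be open. Suppose that all $\rho$-derivatives of $a_j$ exist and are jointly continuous for $t\ne0$ and $\rho\in r(B)$. Let $L_t$ be a linear differential operator in $w$ whose coefficients are polynomials in $t$ with smooth coefficients on $B$. If $L_t\sum_jF_j=0$ on $B$ for all $t\ne0$, then $L_tF_j=0$ on $B$ for every $j$ and all $t\neq0$.

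*Proof.* By the chain rule, $L_tF_j$ is $e^{it\mu_j(w)}$ times a finite sum of terms $f(w)\,t^h(\partial_\rho^\beta a_j)(t,r(w))$, with $f$ smooth. Along a level curve, $t^h(\partial_\rho^\beta a_j)(t,r(w))$ depends on $t$ alone. Lemma A.1(i) shows that $L_tF_j$ vanishes along every level curve in $B$. ∎

**Lemma A.3.** Suppose that $\ker dr\subset\ker ds$ everywhere. Then $K\ge J$. If $K=J$, there is a permutation $\sigma$ such that $F_j=G_{\sigma(j)}$ on $\mathbb R\times\mathcal W$ for all $j$.

*Proof.* Both $r$ and $s$ are constant on a level curve, so Lemma A.1(ii) applies to (7). Each group contains at most one $F_j$. Since $F_j(0,w)>0$, the group of $F_j$ also contains some $G_k$. Hence $K\ge J$.

Let $K=J$. The groups are then pairs. Since the interval $I'$ can be chosen arbitrarily close to any point, the closed sets
$$
E_\sigma=\{w:F_j(\cdot,w)=G_{\sigma(j)}(\cdot,w)\text{ for all }j\}
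$$
cover $\mathcal W$. There are finitely many of them, so the closures of their interiors also cover $\mathcal W$.

On the interior of $E_\sigma$, differentiate $F_j=G_{\sigma(j)}$ along a level set of $r$, at a small $t\ne0$ for which $F_j\ne0$. This shows that $d(\mu_j-\nu_{\sigma(j)})$ vanishes on $\ker dr$. The property extends to the closure, because $dr$ has full rank.

If two of these closures met, then $d(\mu_j-\mu_l)$ would vanish on $\ker dr$ at some point for some $j\ne l$, contrary to the rank condition. So the closures are disjoint. By connectedness, one of them is $\mathcal W$. ∎

I also use the following operator. Given a smooth vector field $\xi$ and smooth real functions $\nu_1,\dots,\nu_N$, set
$$
L_tf=e^{-it(\nu_1+\dots+\nu_N)}\operatorname{Wr}_\xi\big(e^{it\nu_1},\dots,e^{it\nu_N},f\big),\tag{8}
$$
where $\operatorname{Wr}_\xi$ is the Wronskian with derivatives taken along $\xi$. Its coefficients are polynomials in $t$, as Lemma A.2 requires. It annihilates any function that is a linear combination of the $e^{it\nu_k}$ along each integral curve of $\xi$. On an arc where the coefficient of $\xi^Nf$ does not vanish, these combinations are its only solutions.

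## Appendix B: Proofs

### Proof of Theorem 4

Consider a rival with propensity score $s=q$, and index the components by $d,e\in\{0,1\}$. Let $O$ be the open set on which $\nabla p$ and $\nabla q$ are linearly independent.

If $O$ is empty, Lemma A.3 gives $(G_0,G_1)=(F_0,F_1)$ or $(G_0,G_1)=(F_1,F_0)$. The second option implies $q=1-p$, which violates the sign restriction. So the rival induces the true distribution.

Now suppose that $O$ is nonempty. Around any of its points, choose a coordinate box $B$ whose first two coordinates are $p$ and $q$. Let $\xi=\partial/\partial p$ in these coordinates. Call the integral curves of $\xi$ *lines*, and parametrize them by $v=p$. The function $q$ is constant on each line. Define $\kappa(w)=\xi(\nu_1-\nu_0)(w)$.

*Step 1: Lemma A.2 applies on $B$.* Fix $t_0\ne0$ and $v_0\in p(B)$. On a level curve with $p=v_0$, choose two points of $B$ at which $e^{it_0\delta}$ differs. Write (7) along the two lines through these points. This gives two linear equations for $a_0(t,v)$ and $a_1(t,v)$, with nonzero determinant near $(t_0,v_0)$. Since $b_e(t,q)$ does not vary along a line, the coefficients and right sides have jointly continuous $v$-derivatives of all orders. By Cramer's rule, so do $a_0$ and $a_1$.

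*Step 2: $\kappa$ does not vanish identically on $B$.* Otherwise the operator $\xi-it(\xi\nu_0)$ annihilates $G_0+G_1$. By Lemma A.2 it annihilates $F_1$. Then $|a_1(t,v)|$ is constant in $v$ for every $t\ne0$. This is impossible, because $a_1(t,v)\to v$ as $t\to0$.

*Step 3: the form of $a_d$.* Take a sub-box $B'$ on which $\kappa$ has no zeros. The operator (8) built from $\nu_0$ and $\nu_1$ has leading coefficient $it\kappa(w)$ and annihilates $G_0+G_1$. By Lemma A.2 it annihilates $F_0$ and $F_1$. Thus, on each line of $B'$ and for $t\ne0$,
$$
F_d=F_{d0}+F_{d1},\qquad F_{de}=c_{de}(t)e^{it\nu_e}.
$$
The coefficients may depend on the line. They are continuous in $t$, being determined by $F_d$ and $\xi F_d$ at one point. The two exponentials are linearly independent along the line, so (7) gives
$$
G_e=F_{0e}+F_{1e}.\tag{9}
$$

On a given line, write $\alpha_d(v)=\nu_0-\mu_d$ and $\gamma(v)=\nu_1-\nu_0$. Then
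$$
e^{-it\alpha_d(v)}a_d(t,v)=c_{d0}(t)+c_{d1}(t)e^{it\gamma(v)}.
$$
Subtract this equation at two points $v\ne v'$ and let $t\to0$. Since $a_1(0,v)=v$ and $a_0(0,v)=1-v$,
$$
it\,c_{d1}(t)\to(2d-1)\frac{v-v'}{\gamma(v)-\gamma(v')}.
$$
The left side does not involve $v$ or $v'$. Hence $\gamma$ is affine, so $\kappa$ is constant on the line. Absorbing the intercept of $\gamma$ into $c_{d1}$ gives (3), with
$$
it\,c_{d1}(t)\to(2d-1)/\kappa.\tag{10}
$$
Since $a_d$ is bounded, both $c_{d0}$ and $c_{d1}$ are unbounded near zero. In particular, neither vanishes identically.

*Step 4: this decomposition is unique.* Call $c(t)e^{it\omega(v)}$ a *wave* with speed $\omega'(v)$ if $\omega$ is real and smooth and $c$ is continuous on $t\ne0$ and not identically zero. Step 3 writes $a_d=A_d^-+A_d^+$, a slower wave plus a strictly faster one.

Suppose that $a_d=\tilde A_d^-+\tilde A_d^+$ is another such decomposition on the same interval, and apply Lemma A.1(ii) to the difference. Two waves from the same decomposition cannot share a group, and no wave can form a group alone. So there are two pairs, and the ordering of speeds pairs slow with slow and fast with fast. Hence the waves and their speeds agree on a dense set of $v$, and by continuity everywhere.

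It follows that the waves $A_d^\pm$ depend only on the true structure. In particular, the speed gap $|\kappa|$ is the same on all lines of $B'$, so $\kappa$ is constant on $B'$. Thus the continuous function $\kappa$ is locally constant wherever it is nonzero. By Step 2 and the connectedness of $B$, it is a nonzero constant on $B$, and we may take $B'=B$.

The label $e=1$ corresponds to the faster wave for both values of $d$ if $\kappa>0$, and to the slower wave for both if $\kappa<0$. By (9),
$$
\{G_0,G_1\}=\Big\{\sum_de^{it\mu_d}A_d^-(t,p),\ \sum_de^{it\mu_d}A_d^+(t,p)\Big\}\quad\text{on }B,\tag{11}
$$
with one labeling throughout $B$.

*Step 5: from local to global.* By Step 4, the representation (3) obtained on one line describes $F_{de}$ on all of $B$. Put $\eta=\delta+\alpha_1(p)-\alpha_0(p)$. Then (9) gives
$$
e^{-it\{\mu_0+\alpha_0(p)+\kappa p\}}\,G_1=c_{01}(t)+c_{11}(t)e^{it\eta}.
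$$
Subtract this equation at two points of $B$, let $t\to0$, and use (10) and $G_1(0,w)=q(w)$. The result is
$$
q=\frac{\delta+\alpha_1(p)-\alpha_0(p)}{\kappa}+\text{constant}\quad\text{on }B.\tag{12}
$$

For each real $\kappa\ne0$, let $O_\kappa$ be the closed subset of $\mathcal W$ on which $\nabla(q-\delta/\kappa)$ is a multiple of $\nabla p$. By Assumption 2, these sets are pairwise disjoint and contained in $O$. By (12), every point of $O$ has a neighborhood inside one of them. So each $O_\kappa$ is also open. Since $\mathcal W$ is connected, $O=O_\kappa=\mathcal W$ for a single $\kappa$.

Consequently (3) holds near every point of $\mathcal I$, and selection is rigid. Moreover, (11) holds near every point of $\mathcal W$, and its right side does not depend on the rival. Exchanging the two labels replaces $q$ by $1-q$, so the sign restriction permits at most one labeling. All rivals with $O\ne\emptyset$ therefore induce the same distribution of $(Y,T^*,W)$. ∎

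### Proof of Lemma 5

I use an elementary fact about pointwise limits. Suppose that $f_t$ lies in the span of $k$ functions which converge, as $t\to0$, to $1,v,\dots,v^{k-1}$. If $f_t$ converges, its limit is a polynomial of degree less than $k$. To see this, evaluate at $k$ distinct points, which shows that the coefficients converge.

Let $u=v$ if $d=1$ and $u=1-v$ if $d=0$. Under (3), $|a_d(t,v)|^2$ lies in the span of
$$
1,\qquad \frac{\sin(\kappa tu)}{\kappa t},\qquad \psi_t=\frac{2(1-\cos\kappa tu)}{\kappa^2t^2}=u^2-\frac{\kappa^2t^2u^4}{12}+O(t^4).
$$
Also $|a_d(t,v)|^2=u^2-t^2h_d(v)+o(t^2)$. Apply the fact above, in the variable $u$, to $(|a_d|^2-\psi_t)/t^2$. It shows that $h_d-\kappa^2u^4/12$ is locally a polynomial of degree at most two. A function that is locally polynomial on an interval is a single polynomial, which proves the first claim.

In case 1, the relevant $h_d$ has degree at most two.

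In case 2, write $U_1=\beta\Phi^{-1}(V)+\epsilon$, with $\epsilon$ independent of $V$. By case 1 we may assume $\beta\ne0$. The function $h_1$ is analytic on $(0,1)$, so if it were polynomial on $\mathcal I$, it would be polynomial on $(0,1)$. A standard normal variable truncated above at $c$ has variance asymptotic to $c^{-2}$ as $c\to-\infty$. Hence
$$
h_1(v)/v^2-\operatorname{Var}(\epsilon)\sim\beta^2/\{2\log(1/v)\}\qquad(v\to0),
$$
which is impossible for a rational function.

In case 3, note that for each $v$,
$$
h_1(v)=vE[U_1^2\mathbb 1\{V\le v\}]-\big(E[U_1\mathbb 1\{V\le v\}]\big)^2
$$
is continuous in the error distribution. So the distributions for which $h_1$ is a polynomial of degree at most four on $\mathcal I$ form a closed set. Take one of them, fix $v_0\in\mathcal I$, and add $\varepsilon R\,\mathbb 1\{V>v_0\}$ to $U_1$, where $R$ is an independent random sign. This adds $\varepsilon^2v\max(v-v_0,0)$ to $h_1$ and creates a kink. The closed set therefore has empty interior. ∎

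### Proof of Theorem 6

If $\mathcal Q_I(P)$ is a singleton, take $\lambda=1$. Otherwise, consider a rival that induces the second element. By the proof of Theorem 4, selection is rigid and (12) holds near every point, with a common $\kappa$.

Fix a point and a coordinate $x_l$ with $\partial_l\delta\ne0$ there. By (12), the Jacobian of $(p,q)$ with respect to $(x_l,z)$ is nonsingular. So the other covariates can serve as the remaining coordinates of the box $B$. For any function $f$ of $x$ alone, we then have $\xi f=(\xi x_l)\,\partial_lf$.

Step 4 gives $\xi(\nu_0-\mu_d)=\alpha_d'(p)$ and $\xi(\nu_1-\nu_0)=\kappa$ on $B$. Therefore
$$
\frac{\alpha_d'(p(x,z))}{\kappa}=\frac{\partial_l(\nu_0-\mu_d)(x)}{\partial_l(\nu_1-\nu_0)(x)}.
$$
The right side does not depend on $z$, whereas $\partial_zp>0$. Hence $\alpha_d'$ is locally a constant $\beta_d$.

By (12), $\partial_zq/\partial_zp=(\beta_1-\beta_0)/\kappa$. This ratio is positive and locally constant, so it equals a single constant $\lambda>0$ on $\mathcal W$. Then $q-\lambda p-\delta/\kappa$ is constant on $\mathcal W$. Equation (4) now proves part 1.

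For part 2, define
$$
m_1(v)=E[U_1\mathbb 1\{V\le v\}],\qquad m_0(v)=E[U_0\mathbb 1\{V>v\}],\qquad \psi_t(v)=\frac{e^{it\kappa v}-1}{it\kappa}.
$$
By (3), $e^{-it\beta_dv}a_d(t,v)$ lies in the span of $1$ and $\psi_t$. As $t\to0$,
$$
\frac{e^{-it\beta_1v}a_1-\psi_t}{it}\to m_1-\beta_1v^2-\frac{\kappa v^2}{2},\qquad
\frac{e^{-it\beta_0v}a_0-1+\psi_t}{it}\to m_0-\beta_0v(1-v)+\frac{\kappa v^2}{2}.
$$
Both limits are affine, by the fact used in the proof of Lemma 5. Adding them shows that $m_0+m_1-\lambda\kappa v^2$ is locally affine, and hence affine on $\mathcal I$. Since $(m_0+m_1)'(v)=E[U_1-U_0\mid V=v]$ almost everywhere, this conditional mean is affine with slope $2\lambda\kappa\ne0$. ∎

### Proof of Theorem 7

The numerator of (5) is identified. By Theorem 4, each $p_z$ has at most two candidates, and only one if selection is not rigid in arm $z$. ∎

### Proof of Lemma 8

Absorb $\delta$ into $U_1$, so that $\mu_1=\mu_0$. Keep $U_0$, and define
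$$
(V',U_1')=\begin{cases}(\lambda V,\ U_1)&\text{if }V\le\bar p,\\[2pt] \big(\lambda(V-\bar p)/(\lambda-1),\ U_0\big)&\text{if }\bar p<V\le\lambda\bar p,\\[2pt] (V,\ U_1)&\text{if }V>\lambda\bar p.\end{cases}
$$
On $(0,\lambda\bar p)$ the density of $V'$ is $1/\lambda+(\lambda-1)/\lambda=1$, so $V'$ is uniform.

Under the rule $\mathbb 1\{V'\le\lambda p(W)\}$, the first and third groups keep their treatment status. The second group was never treated, and both of its potential outcomes now equal the original $Y_0$. Every observed outcome is therefore unchanged. The last claim follows from (4). ∎

### Proof of Theorem 10

The rank of $ds$ is locally constant on a dense open set. Suppose that $\ker ds\not\subset\ker dr$ at some point of this set. By the constant rank theorem, there is a smooth vector field $\xi$ on an open set $B$ with $\xi s=0$ and $\xi r\ne0$.

Shrink $B$ until each $\xi(\nu_k-\nu_l)$ vanishes either identically or nowhere. Choose one representative from each class of functions with the same $\xi\nu_k$, and number the representatives $\nu_1,\dots,\nu_N$. The operator (8) annihilates $\sum_kG_k$. By Lemma A.2, it annihilates every $F_j$.

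The coefficient of $\xi^Nf$ in (8) is a polynomial in $t$. Its top coefficient is a nonzero multiple of $\prod_{k<l\le N}\xi(\nu_l-\nu_k)$, which does not vanish. Fix an integral curve. Take the lowest power of $t$ whose coefficient is not identically zero on that curve, and restrict to a compact arc on which this coefficient has no zeros. On this arc, the polynomial is nonzero for all $t$ in some interval $(0,\varepsilon)$.

Hence $F_j=\sum_{k\le N}c_{jk}(t)e^{it\nu_k}$ on the arc, with $c_{jk}$ continuous on $(0,\varepsilon)$. The image of the arc under $r$ is then a rigid arc, with $\omega_{jk}=\nu_k-\mu_j$. This contradicts Assumption 9.

So $\ker ds\subset\ker dr$ on a dense set. Since $\dim\ker ds\ge D-m=\dim\ker dr$, the two kernels coincide there. Because $dr$ has full rank, continuity gives $\ker dr\subset\ker ds$ everywhere. Lemma A.3 completes the proof. ∎

### Proof of Lemma 11

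In case 1, apply Lemma A.1(ii) to (6). The group containing the left side shows that $\pi_j(\rho(u))g_j(t)$ does not depend on $u$ on some subinterval. Since $g_j(t)\ne0$ for small $t$, $\pi_j$ is constant there. Repeating the argument on nested subintervals makes all the $\pi_j$ constant, contrary to the injectivity of their derivative.

In case 2, parametrize the arc by $\rho$. The top level is chosen when $V\le\rho-c$ for a cutoff $c$, where $V$ is standard normal with density $\phi$. Write $U_J=\beta V+\epsilon$, with $\epsilon$ independent of $V$. Differentiating (6) gives
$$
\phi(\rho-c)\,e^{it\beta(\rho-c)}E[e^{it\epsilon}]=\sum_kit\,c_{Jk}(t)\,\omega_{Jk}'(\rho)\,e^{it\omega_{Jk}(\rho)}.
$$
Apply Lemma A.1(ii). Every term grouped with the left side has $\omega_{Jk}'=\beta$. Hence $\phi(\rho-c)$ is constant on an interval, which is false. ∎

### Proof of Theorem 12

For part 1, evaluate $S_n$ at the true structure and condition on $W_1,\dots,W_n$. The summands are independent and centered, with expected squared norm at most one. So the conditional mean of $S_n$ is at most $n^{-1/2}$. Changing one outcome changes $S_n$ by at most $2/n$.

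The inequality of McDiarmid (1989) states that a function of $n$ independent variables, with coordinatewise differences at most $c$, exceeds its mean by more than $y$ with probability at most $\exp\{-2y^2/(nc^2)\}$. Taking $c=2/n$ and $y=\sqrt{2\log(1/\alpha)/n}$ gives the claim.

For part 2, work on the probability-one event on which the empirical distribution converges weakly to $P$. Let $M_n$ be accepted structures along any subsequence. By compactness and tightness, we can pass to a further subsequence along which the triples converge uniformly and the error distributions converge weakly. The limit is a structure $M'\in\mathcal M$.

Since $V$ is uniform, the functions $a_d(t,v)$ converge pointwise and are 1-Lipschitz in $v$. Hence $\sup_w|\varphi_{M_n}(t\mid w)-\varphi_{M'}(t\mid w)|\to0$ for each $t$. By dominated convergence, $S_n(M_n)-S_n(M')\to0$.

Weak convergence of the empirical distribution and dominated convergence also give
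$$
S_n(M')\to\big\|E[\{e^{itY}-\varphi_{M'}(t\mid W)\}e^{iu'W}]\big\|.
$$
Since $S_n(M_n)\to0$, this limit is zero. By continuity in $(t,u)$ and uniqueness of Fourier transforms, $M'$ generates $P$.

The second moment bound gives uniform integrability, so $\theta(M_n)\to\theta(M')\in\Theta_I(P)$ by (4). The initial subsequence was arbitrary, and the claim follows. ∎
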